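# What Asymmetry Is Worth: Exact Error Exponents for Clustering High-Dimensional Mixed-Type Data from Additive Dissimilarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous, ordinal and nominal variables are usually clustered through a sum of variable-wise dissimilarities. Asymmetric dissimilarities have been proposed for this task, but it has been unclear whether they can achieve anything that a well-chosen symmetric one cannot. We answer this question in a latent class model with $K$ clusters, $p\ge n^{1+\alpha}$ individually weak variables of arbitrary types, known pooled marginals and mean-zero random cluster effects. For any fixed number of bounded, well-conditioned additive dissimilarities, observed with slowly vanishing noise, we determine the exact exponent of the best misclustering rate whenever it diverges, and we attain it in polynomial time. With two clusters, asymmetry gains nothing. With $K$ equally likely and equally separated clusters, it multiplies the exponent by at most $K-1$. The Hurwitz–Radon theorem decides how many levels the variables need for this factor to be reached. Without equal separation the gain is unbounded. In an explicit three-cluster model, the expectile dissimilarity recovers the partition exactly, while every fixed collection of bounded symmetric additive dissimilarities misclusters a constant fraction of the sample on average. Under a regularity condition, $K(K-1)/2$ dissimilarities attain the exponent of the raw data, and fewer do not in general.

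**Keywords:** mixed-type clustering; asymmetric dissimilarity; expectile dissimilarity; partition recovery; error exponent; Hurwitz–Radon theorem

**MSC:** 62H30; 62C10; 62B15

## 1. Introduction

A distance-based clustering method replaces an $n\times p$ data table by an $n\times n$ matrix. For mixed-type data this step makes the variables comparable, and much effort has gone into its design. Far less is known about the information that it discards.

### 1.1. Mixed-Type Dissimilarities

Gower's coefficient [1] and $k$-prototypes [2] add one symmetric term per variable. The terms and their weights are usually chosen on subject-matter grounds [3].

### 1.2. Asymmetric Dissimilarities

Arjdal, Alahiane, Elharfaoui and Rachdi [4] give up symmetry. They compare continuous values and learned ordinal scores through the expectile dissimilarity

$$d_\tau(x,y)=(x-y)^2+(2\tau-1)(x-y)|x-y|. \tag{1}$$

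They argue from simulations that symmetric dissimilarities are inadequate for some cluster structures. Their theory concerns variable screening, and they leave partition recovery open.

### 1.3. Research Gap and Contributions

Showing that symmetric dissimilarities are inadequate requires a lower bound for every such dissimilarity and every algorithm applied to it. We prove one, together with a matching algorithm. Throughout, the variables are numerous, weak and independent within clusters, their pooled marginals are known, and the cluster effects have mean zero. Dissimilarities are additive, bounded, fixed in advance and observed with slowly vanishing noise.

First, we find the optimal error exponent of any well-conditioned finite collection of dissimilarities, provided that it diverges. It is given by an orthogonal projection of the cross-covariances of the cluster effects.

Second, we bound the gain from asymmetry. For equally likely and equally separated clusters the sharp factor is $K-1$. In particular, there is no gain for two clusters.

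Third, we show that three unequally separated clusters allow an unbounded gain, which (1) itself achieves. In that example, (1) is asymptotically optimal among all procedures, including those that see the raw data.

Fourth, under a regularity condition, $K(K-1)/2$ dissimilarities lose nothing in the exponent, and this number is sharp.

### 1.4. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 gives the theorems, the algorithm and an example. Section 5 concludes. The proofs are in Appendices A and B.

## 2. Related Work

### 2.1. Optimal Partition Recovery

Ndaoud [5] found the sharp exponent for two Gaussian clusters in every dimension. Our raw-data exponent for $K=2$ has the form of his high-dimensional limit. Chen and Yang [6] found the exact-recovery cutoff for several Gaussian clusters. Lyu and Gu [7] and Dreveton et al. [8] attain Chernoff-type exponents in non-Gaussian mixtures, under separation conditions that make the cluster parameters learnable. Vankadara and Ghoshdastidar [9] compare kernel clustering with information-theoretic limits in Gaussian mixtures.

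### 2.2. Asymmetric Data Analysis

Splitting a proximity matrix into symmetric and skew parts is classical [10]. Cucuringu et al. [11] use the skew part to cluster directed graphs, where the asymmetry is present in the data. Dagès et al. [12] construct asymmetric dissimilarities from feature data and report empirical gains in clustering.

### 2.3. Positioning and Research Gap

To our knowledge, no earlier result gives the best error attainable from prescribed additive dissimilarities in a mixed-type model, or separates asymmetric ones from all symmetric ones.

Our algorithm follows the leave-one-out scheme of Gao et al. [13]. Our lower bound uses a change of measure, as in [14], and a cumulant expansion of the kind introduced by Barbour [15]. Approximating a Gram matrix by a Gaussian matrix in total variation requires $p\gg n^3$ [16]. We avoid that approximation and need only $p\ge n^{1+\alpha}$.

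## 3. Methodology

The numbers $K\ge2$, $B\ge1$ and $\alpha>0$ are fixed, while the model may change with $n$. We write $\lesssim$ for an inequality up to a constant that does not depend on $n$.

### 3.1. Data-Generating Model

The labels $z_1,\dots,z_n$ are independent, with $\mathbb P(z_i=k)=\pi_k\ge1/B$. Variable $j\le p$ takes values in an arbitrary probability space $(\mathcal X_j,\nu_j)$. It may be continuous, ordinal or nominal, or a block of dependent measurements.

Variable $j$ has random *effects* $g_{j1},\dots,g_{jK}$, which are functions on $\mathcal X_j$ with

$$\int g_{jk}\,d\nu_j=0,\qquad \sum_k\pi_kg_{jk}=0.$$

The effects are independent across variables and independent of the labels. Given labels and effects, the $X_{ij}$ are independent with densities $1+g_{jz_i}$ with respect to $\nu_j$. Thus $\nu_j$ is the pooled marginal. Clusters may differ in location, scale, skewness or any other feature.

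**Assumption 1.** Put $\gamma_j=\max_k\|g_{jk}\|_\infty$ and $v=\max_j\mathbb E\gamma_j^2$.

(a) $\mathbb Eg_{jk}(x)=0$ for all $j,k,x$.

(b) $p\ge n^{1+\alpha}$.

(c) Almost surely $\gamma_j\le\delta$ for all $j$, where $n\delta^2\le n^{-\alpha}$. Moreover, $npv^2\le n^{o(1)}$.

Part (a) says that the direction of an effect is not known in advance. Part (c) covers the signal strengths at which consistent and exact recovery become possible. It allows a variable to be pure noise with high probability.

The *risk* of a procedure is its expected fraction of misclustered observations, after the best relabeling of its output.

### 3.2. Dissimilarity-Based Procedures

Let $\mathcal H$ be the Hilbert space of lists $d=(d_1,\dots,d_p)$ of kernels, with

$$\langle d,d'\rangle=\sum_j\iint d_jd_j'\,d\nu_j\,d\nu_j.$$

The transpose $d^\top$ exchanges the two arguments of each kernel. A list is *centered* if each kernel integrates to zero in either argument. Centering is the orthogonal projection onto such lists.

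**Definition 1** (Dictionary)**.** A *dictionary* $\mathcal D$ consists of a fixed number $m$ of non-random lists $d^1,\dots,d^m$ with $|d^a_j|\le B$. They may depend on the $\nu_j$ and on the law of the effects. A procedure is *based on* $\mathcal D$ if it uses the data only through

$$D^a(i,i')=\sum_jd_j^a(X_{ij},X_{i'j})+\varepsilon\sqrt p\,Z^a_{ii'},\qquad i\ne i',\ a\le m. \tag{2}$$

The $Z^a_{ii'}$ are independent standard normal variables, $\varepsilon\to0$, and $\varepsilon=n^{-o(1)}$.

The noise is negligible next to the natural fluctuation $\sqrt p$ of the sum. Some limit on precision is needed: for variables with levels $0,\dots,L-1$, the symmetric kernels $(2L)^{-j}(x+y)$ store the whole table in the digits of the sums.

Let $V(\mathcal D)$ be the span of the centered versions of the $d^a$ and their transposes. We call $\mathcal D$ *symmetric* if every $d^a$ is symmetric. We call it *well conditioned* if $V(\mathcal D)$ has an orthogonal basis $(e^b)$ with $\|e^b\|^2=p$, in which each $e^b$ is obtained by centering a combination of the $d^a$ and their transposes with bounded coefficients.

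### 3.3. Error Exponents

Define the cross-covariances $C^{kl}\in\mathcal H$ by

$$C_j^{kl}(x,y)=\mathbb E\,g_{jk}(x)g_{jl}(y).$$

They are centered, and $(C^{kl})^\top=C^{lk}$. For a closed subspace $V$ with orthogonal projection $\Pi_V$, put

$$J_V(k,l)=\frac n8\sum_{c}\pi_c\big\|\Pi_V(C^{kc}-C^{lc})\big\|^2,\qquad J_V=\min_{k\ne l}J_V(k,l). \tag{3}$$

We use the subscripts $\mathcal D$, raw, sym and skew when $V$ is, respectively, $V(\mathcal D)$, all of $\mathcal H$, the symmetric lists and the skew-symmetric lists. We write $\bar J_V$ for the average of $J_V(k,l)$ over $k\ne l$, with weights proportional to $\pi_k\pi_l$.

## 4. Theoretical Properties

### 4.1. Optimal Partition Recovery

Call the model *regular* if every $d$ in the span of the $C^{kl}$ satisfies $\max_j\|d_j\|_\infty\lesssim\|d\|/\sqrt p$. For example, this holds when there are boundedly many variable types and:

- each type makes up a positive fraction of the variables;
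- within a type, the marginal is a fixed distribution and the effects are identically distributed;
- the effects lie in a fixed finite-dimensional space of bounded functions.

**Theorem 1** (Exact exponents)**.** *Let Assumption 1 hold. Below, $\eta>0$ is arbitrary, $c_\eta>0$ does not depend on $n$, and $n$ is large.*

*(i) If $\mathcal D$ is well conditioned and $J_{\mathcal D}\to\infty$, the smallest risk of a procedure based on $\mathcal D$ is*

$$\exp\{-(1+o(1))J_{\mathcal D}\}.$$

*Algorithm 1 attains it in polynomial time, without knowing $\pi$ or the law of the effects.*

*(ii) Every procedure based on a symmetric dictionary has risk at least $c_\eta e^{-(1+\eta)J_{\rm sym}}$. Every procedure, even one that sees $X$, has risk at least $c_\eta e^{-(1+\eta)J_{\rm raw}}$.*

*(iii) In a regular model, and with $B$ large enough, some well-conditioned symmetric dictionary has $J_{\mathcal D}=J_{\rm sym}$. Some well-conditioned dictionary of at most $K(K-1)/2$ lists has $J_{\mathcal D}=J_{\rm raw}$.*

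*(iv) For each $K\ge3$ there are regular models with $J_{\rm raw}\to\infty$ in which every procedure based on fewer than $K(K-1)/2$ lists has risk at least*

$$c_\eta\exp\{-(1+\eta)(1-(K-1)^{-2})J_{\rm raw}\}.$$

In the setting of (i), the partition is recovered exactly with probability tending to one if $J_{\mathcal D}\ge(1+\eta)\log n$. If $J_{\mathcal D}\le(1-\eta)\log n$, the expected number of errors diverges.

**Remark 1** (The two ingredients of [4])**.** For bounded variables, all values $\tau\ne\frac12$ in (1) give the same space $V(\mathcal D)$, so they have the same exponent. Learning separate scores for each variable is a use of the raw data. By (ii) and (iii), in a regular model it cannot improve on the exponent of the best fixed asymmetric dictionary.

### 4.2. The Value of Asymmetry

Let $N(r)$ be the smallest $N$ for which there are $r$ real orthogonal $N\times N$ matrices with

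$$U_aU_b^\top+U_bU_a^\top=0\qquad(a\ne b). \tag{4}$$

By the Hurwitz–Radon theorem [17], $N(1),\dots,N(8)$ equal $1,2,4,4,8,8,8,8$, and $N(r+8)=16N(r)$.

**Theorem 2** (Gain from asymmetry)**.** *In the model of Section 3.1, suppose that every variable has at most $L\le\infty$ levels.*

*(i) $J_{\rm raw}(k,l)=J_{\rm sym}(k,l)+J_{\rm skew}(k,l)$. The skew term vanishes if $K=2$, if $L=2$, or if the law of the effects is invariant under permutations of the clusters. In these cases, symmetrizing a dictionary does not change its exponent.*

*(ii) $\bar J_{\rm raw}\le(\min\{K,L\}-1)\,\bar J_{\rm sym}$. For equally likely clusters,*

$$J_{\rm raw}(k,l)\le(K-1)\sqrt{J_{\rm sym}(k,l)\,\bar J_{\rm sym}}. \tag{5}$$

*If, in addition, the clusters are equally separated, meaning that $J_{\rm sym}(k,l)$ is the same for all pairs, then $J_{\rm raw}\le(K-1)J_{\rm sym}$.*

*(iii) For finite $L$, a model with $\bar J_{\rm raw}=(K-1)\bar J_{\rm sym}>0$ exists if and only if $L-1\ge N(K-1)$. It can then be chosen regular, with equally likely and equally separated clusters, and with $J_{\rm raw}=(K-1)J_{\rm sym}$.*

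*(iv) For $K=L=3$, the ratio $J_{\rm raw}/J_{\rm sym}$ is unbounded over regular models satisfying Assumption 1.*

The exponents (3) are linear in $n$, so these ratios compare the sample sizes needed for a given exponent. With five clusters and five-point scales, symmetry can cost a factor of exactly four. When $K=L$, the factor $K-1$ is attained only for $K=2,3,5,9$.

### 4.3. Algorithm and Computational Complexity

**Algorithm 1.**

*Require:* the matrices (2), the dictionary, $K$ and the marginals $\nu_j$.

*Preprocessing.* For each basis element $e^b$, form the corresponding combination of the $D^a$ and their transposes. Subtract the mean that an entry has when all effects vanish. Divide by $\sqrt p$ and set the diagonal to zero. Call the result $T^b$.

*For* $i=1,\dots,n$:

1. For each $i'$, concatenate over $b$ the rows $(T^b(i',i''))_{i''\ne i}$, after subtracting from each row its own average. Call this vector $R_{i'}$.
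2. Take the best rank-$K$ approximation of the matrix with rows $R_{i'}$, $i'\ne i$. Among its rows, choose the $K$ centers with the smallest $k$-means cost. They define a provisional partition.
3. Name the centers so that this partition agrees best with the one obtained for $i=1$.
4. Give observation $i$ the name of the center nearest to $R_i$.

Forming (2) takes $O(n^2p)$ kernel evaluations. Exhaustive search in Step 2 makes the remaining cost $O(n^{K+3})$.

### 4.4. Illustrative Example

Take three equally likely clusters and variables with uniform marginals on $\{1,2,3\}$. The functions

$$h_1=\sqrt{3/2}\,(-1,0,1),\qquad h_2=(1,-2,1)/\sqrt2$$

are orthonormal and describe location and spread. For each variable, draw $(f,f')$ uniformly from the four pairs $\pm(h_1,h_2)$ and $\pm(h_2,-h_1)$. For $\kappa>0$ and $0<\theta\le1$, set

$$g_1=\kappa\Big(-\tfrac f{\sqrt2}+\sqrt{\tfrac32}\,\theta f'\Big),\qquad g_2=\kappa\Big(-\tfrac f{\sqrt2}-\sqrt{\tfrac32}\,\theta f'\Big),\qquad g_3=\sqrt2\,\kappa f. \tag{6}$$

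Table 1 gives the exponents, which are computed in Appendix B.

**Table 1.** Exponents in model (6), with $\Omega=\frac38np\kappa^4$.

| Information used | Exponent |
|---|---|
| Squared Euclidean dissimilarity | $\Omega\theta^4/2$ |
| Best symmetric dictionary | $\Omega\theta^4$ |
| Expectile dissimilarity, any fixed $\tau\ne\frac12$ | $\Omega(\theta^2+\theta^4/2)$ |
| Raw data | $\Omega(\theta^2+\theta^4)$ |

**Corollary 1.** *In model (6), let $p\ge n^{1+\alpha}$, $\theta=1/\log n$ and $\Omega=2\log^3n$. For any fixed $\tau\ne\frac12$, Algorithm 1 applied to the expectile dissimilarity has risk $n^{-2+o(1)}$. It therefore recovers the partition exactly with probability tending to one. No procedure has a better exponent. Every procedure based on a symmetric dictionary has risk bounded away from zero.*

**Proof.** Assumption 1 holds after decreasing $\alpha$. The last two exponents in Table 1 are $(2+o(1))\log n$, while $J_{\rm sym}\to0$. Apply Theorem 1(i) and (ii). □

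The third cluster serves as a reference. It is informative about $f$, and hence about the rotated direction $f'$ along which clusters 1 and 2 differ. Using it requires the kernel $\mathbb E f'(x)f(y)$. This kernel is skew-symmetric, so it is orthogonal to every symmetric dissimilarity.

## 5. Conclusions

### 5.1. Summary of the Contribution

In the model studied here, the optimal exponent of a collection of dissimilarities is determined by a projection of the cross-covariances of the cluster effects. Symmetry discards exactly their skew part. This costs nothing for two clusters, at most a factor $K-1$ for equally likely and equally separated clusters, and arbitrarily much otherwise.

### 5.2. Limitations

(i) The results need Assumption 1 and known marginals. When effects have a direction known in advance, sums of single-observation scores carry further information that (3) does not include.

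(ii) The restriction to dictionaries excludes non-additive dissimilarities and kernels refitted to each variable. For those, only the raw-data lower bound applies.

(iii) Theorem 1 analyzes the expectile dissimilarity under Algorithm 1. It gives no guarantee for the optimization scheme of [4].

### 5.3. Future Work

The largest value of $\bar J_{\rm raw}/\bar J_{\rm sym}$ for general $(K,L)$ remains to be found. So does the exponent when $p$ is comparable to $n$.

## Appendix A. Proof of Theorem 1

Given the labels, the columns of $X$ are independent. By Assumption 1(a), $X_{ij}$ has law $\nu_j$. For $i\ne i'$, the pair $(X_{ij},X_{i'j})$ has density $1+C_j^{z_iz_{i'}}$, where $|C_j^{kl}|\le v$. Also $nv\le n\delta^2\to0$.

We write $\|\cdot\|_q$ for norms of random variables, $\|\cdot\|_\nu$ for the norm of $L^2(\nu_j)$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. We use the inequalities of Hoeffding and Bernstein [18]. We also use Rio's inequality [19]: martingale differences $\xi_i$ satisfy

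$$\Big\|\sum_i\xi_i\Big\|_q^2\le(q-1)\sum_i\|\xi_i\|_q^2\qquad(q\ge2). \tag{A1}$$

### Appendix A.1. The Lower Bound

**Proposition A1.** *Fix $k\ne l$. Let $W^1,\dots,W^K$ be centered lists with $|W_j^c|\lesssim v$, and put*

$$U^c=C^{kc}-C^{lc}-W^c,\qquad J=\frac n8\sum_c\pi_c\|W^c\|^2.$$

*If every $U^c$ is orthogonal to $V(\mathcal D)$, then every procedure based on $\mathcal D$ has risk at least $c_\eta e^{-(1+\eta)J}$ for large $n$. If every $U^c$ is zero, the same holds for procedures that see $X$.*

**Proof.**

*Step 1: Reduction to one observation.* Call a pair of observations wrong if the procedure errs on whether they share a cluster. The fraction of wrong pairs is at most twice the misclustered fraction. It suffices to bound from below the probability that a given pair, say $(1,2)$, is wrong.

Condition on $z_2,\dots,z_n$. With probability bounded below, $z_2=k$ and each cluster $c$ has at most $(1+o(1))n\pi_c$ members. Fix such labels. Reveal to the procedure these labels, the rows $X_{-1}$ other than the first, and all noise not involving observation 1. The remaining information is

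$$Y=\sum_jF_j(X_{1j})+\varepsilon Z,\qquad F_j(x)=p^{-1/2}\big(d_j^a(x,X_{ij}),\,d_j^a(X_{ij},x)\big)_{a\le m,\ i\ge2},$$

where $Z$ is standard normal. We have $|F_j|\lesssim\varrho$, where $\varrho=\sqrt{n/p}\le n^{-\alpha/2}$.

Given $X_{-1}$ and $z_1=c$, the $X_{1j}$ are independent with densities $1+\hat g_{jc}$, where $\hat g_{jc}=\mathbb E[g_{jc}\mid X_{-1}]$. Let $Q_c$ be their joint law with $Z$. We must bound $Q_k(A^{\mathsf c})+Q_l(A)$ from below for all events $A$ determined by $Y$. Unmarked expectations below are over $X_{-1}$.

*Step 2: Linearizing the posterior.* Put $h_{jc}(x)=\sum_{i\ge2}C_j^{cz_i}(x,X_{ij})$. We claim that, for every $x$,

$$\|h_{jc}(x)\|_2\lesssim\sqrt n\,v,\qquad \|\hat g_{jc}(x)-h_{jc}(x)\|_2\lesssim n\delta v. \tag{A2}$$

The pair densities give $\mathbb Eh_{jc}(x)^2\le nv^2+n^2v^3$, which is the first bound.

For the second, drop $j$ and set

$$\Lambda_g=\prod_{i\ge2}\big(1+g_{z_i}(X_i)\big),\qquad \Lambda=\mathbb E_g\Lambda_g,\qquad M=\mathbb E_g[g_c(x)\Lambda_g].$$

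Then $\hat g_c(x)=M/\Lambda$. Jensen's inequality, $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, and Assumption 1(a) give $\Lambda\ge e^{-nv}\ge\frac12$. Hence

$$\mathbb E(\hat g_c-h_c)^2\le2\,\mathbb E_0(M-h_c\Lambda)^2,$$

where under $\mathbb E_0$ the $X_i$ are independent with law $\nu$.

Under that law, orthogonality gives $\|\Lambda_g-1-\sum_ig_{z_i}(X_i)\|_2\le n\gamma^2$. By Minkowski's inequality, $\|M-h_c\|_2\le n\,\mathbb E\gamma^3\le n\delta v$. Since $\mathbb E_0\Lambda_g^4\lesssim1$, and likewise for the partial products, (A1) gives $\|\Lambda-1\|_4\lesssim\sqrt n\,\delta$. It also gives $\|h_c\|_4\lesssim\sqrt n\,v$. Thus $\|h_c(\Lambda-1)\|_2\lesssim n\delta v$, which proves (A2).

*Step 3: Two auxiliary laws.* Define

$$w_j(x)=\tfrac12\sum_{i\ge2}W_j^{z_i}(x,X_{ij}).$$

Then $\int w_j\,d\nu_j=0$ and $|w_j|\lesssim nv\to0$. Let $\tilde Q_k$ and $\tilde Q_l$ be the laws under which the $X_{1j}$ have densities $1+\hat g_{jk}-w_j$ and $1+\hat g_{jl}+w_j$, respectively. These densities differ by

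$$u_j(x)=\sum_{i\ge2}U_j^{z_i}(x,X_{ij})+r_j(x).$$

By (A2), for every $x$,

$$\mathbb Eu_j(x)=\mathbb Er_j(x)=0,\qquad \|u_j(x)\|_2\lesssim\sqrt n\,v,\qquad \|r_j(x)\|_2\lesssim n\delta v. \tag{A3}$$

We claim that the total variation distance $\Delta$ between the laws of $Y$ under $\tilde Q_k$ and $\tilde Q_l$ satisfies $\mathbb E\Delta\to0$.

If all $U^c$ vanish, the claim holds even for the whole first row. Indeed, the expected squared Hellinger distance is $\lesssim\sum_j\mathbb E\|r_j\|_\nu^2\lesssim(npv^2)(n\delta^2)\to0$. Steps 4 and 5 treat the general case.

*Step 4: A cumulant expansion.* For $t\in[0,1]$, let $q_j^t$ interpolate linearly between the two densities, so that $\partial_tq_j^t=u_j$. Write $\mathbb E_t$ for expectation under their product.

For a Borel set $A$, put $\psi(y)=\mathbb P(y+\varepsilon Z\in A)$. Gaussian integration by parts and the orthogonality of Hermite polynomials give

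$$|\nabla^s\psi|\le\sqrt{s!}\,\varepsilon^{-s}. \tag{A4}$$

Define the tensors

$$a_{j,s}=\frac1{s!}\int u_jF_j^{\otimes s}\,d\nu_j,\qquad m_{j,s}=\frac1{s!}\int q_j^tF_j^{\otimes s}\,d\nu_j.$$

Define symmetric tensors $\Theta_{j,s}$ recursively by

$$a_{j,s}=\sum_{s'=1}^s\operatorname{Sym}(\Theta_{j,s'}\otimes m_{j,s-s'}).$$

Then $|\Theta_{j,s}|\lesssim\|u_j\|_\nu\varrho^s$. For a fixed integer $q$ and a smooth function $f$, Taylor expansion at zero gives

$$\int u_jf(F_j)\,d\nu_j=\sum_{s=1}^q\big\langle\Theta_{j,s},\mathbb E_t\nabla^sf(F_j(X_{1j}))\big\rangle+O\big(\|u_j\|_\nu\,\varrho^{q+1}\sup|\nabla^{q+1}f|\big).$$

The terms of order at most $q$ agree by the recursion and because $\int u_j\,d\nu_j=0$.

Apply this to $f(y)=\psi(y+\sum_{j'\ne j}F_{j'}(X_{1j'}))$. Average over the other coordinates and sum over $j$. The left side becomes the $t$-derivative of $\mathbb E_t\psi(\sum_jF_j(X_{1j}))$. The expected derivatives of $\psi$ on the right no longer depend on $j$. By (A4),

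$$\Delta\lesssim\sum_{s=1}^q\varepsilon^{-s}\int_0^1\Big|\sum_j\Theta_{j,s}\Big|\,dt+(\varrho/\varepsilon)^{q+1}\sum_j\|u_j\|_\nu. \tag{A5}$$

The last term has expectation at most $n^{o(1)}\sqrt p\,\varrho^{q+1}$. Since $\varrho\le p^{-\alpha/(2+2\alpha)}$, this tends to zero once $q\ge2+2/\alpha$.

*Step 5: The tensor sums are polynomially small.* The $\Theta_{j,s}$ are independent across $j$. Hence

$$\mathbb E\Big|\sum_j(\Theta_{j,s}-\mathbb E\Theta_{j,s})\Big|^2\lesssim npv^2\varrho^{2s}.$$

It remains to bound the means. Write $F_j=\bar F_j+F_j^\circ$, where $\bar F_j=\mathbb EF_j$. Entries of $F_j^\circ(x)$ have variance $\lesssim1/p$. Entries belonging to different observations have covariance $\lesssim v/p$. As $nv\le1$,

$$\mathbb E\langle\xi,F_j^\circ(x)\rangle^2\lesssim|\xi|^2/p\qquad\text{for every vector }\xi. \tag{A6}$$

Let $s=1$, so that $\Theta_{j,1}=\int u_jF_j\,d\nu_j$. By (A3) and (A6), the terms $r_j$ contribute $\lesssim\sqrt p\,n\delta v\le n^{-\alpha/2+o(1)}$ to $|\sum_j\mathbb E\Theta_{j,1}|$.

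Now consider the entry of $\sum_j\mathbb E\Theta_{j,1}$ indexed by observation $i$ and a list $d$, where $d$ is some $d^a$ or its transpose. The summand $U_j^{z_i}(x,X_{ij})$ of $u_j$ contributes

$$p^{-1/2}\langle U^{z_i},d\rangle=0,$$

because $U^{z_i}$ is centered and orthogonal to $V(\mathcal D)$. By the pair densities, each summand with $i'\ne i$ contributes $\lesssim p^{-1/2}v^2$ per variable. These terms form a vector of norm $\lesssim npv^2\varrho$.

Let $s\ge2$. The tensor $\Theta_{j,s}$ is a fixed linear combination of symmetrized integrals, against a product of copies of $\nu_j$, of expressions

$$\omega\,F_j(y_1)\otimes\dots\otimes F_j(y_s),\qquad \omega=u_j(x_0)\prod_{\iota=1}^{s_0}q_j^t(x_\iota).$$

Here $0\le s_0<s$, and each $y$ is one of the $x$'s. Expand every factor as $\bar F_j+F_j^\circ$.

- Suppose a term has a factor $F_j^\circ$. Pair it with a unit tensor and contract that factor first. By (A6) the contraction has root mean square norm $\lesssim p^{-1/2}$. The other factors have norm $\lesssim\varrho$, and $\|\omega\|_2\lesssim\sqrt n\,v$. By Cauchy–Schwarz, the means of such terms sum over $j$ to $\lesssim\sqrt{np}\,v\,\varrho^{s-1}$.
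- In the remaining term only $\omega$ is random. Since $\mathbb Eu_j=0$ and $\|q_j^t(x)-1\|_2\lesssim\sqrt n\,v$, we have $|\mathbb E\omega|\lesssim nv^2$. The sum over $j$ is $\lesssim npv^2\varrho^s$.

Every bound is at most $n^{-\alpha/2+o(1)}$, uniformly in $t$. As $\varepsilon^{-q}=n^{o(1)}$, (A5) gives $\mathbb E\Delta\to0$.

*Step 6: Change of measure.* Let $S=\sum_j\|w_j\|_\nu^2$. The pair densities give

$$\mathbb ES\le\tfrac14(1+nv)\sum_{i\ge2}\|W^{z_i}\|^2\le(2+o(1))J.$$

By Markov's inequality, with probability bounded below in terms of $\eta$, we have both $S\le(2+\eta)J$ and $\Delta\le\frac14$.

All the densities converge to 1 uniformly. So for $c=k,l$, the variable $\log(d\tilde Q_c/dQ_c)$ has mean $(\frac12+o(1))S$ and variance at most $(1+o(1))S$ under $\tilde Q_c$. By Chebyshev's inequality it exceeds

$$\lambda=(\tfrac12+o(1))S+3\sqrt S$$

with probability at most $\frac18$. Consequently,

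$$Q_k(A^{\mathsf c})+Q_l(A)\ge e^{-\lambda}\big(1-\Delta-\tfrac14\big)\ge\tfrac12e^{-\lambda}.$$

Finally, $\lambda\le(1+\eta)J+O(1)$, with a constant depending on $\eta$. □

To obtain the lower bounds in Theorem 1(i) and (ii), take $W^c=\Pi_V(C^{kc}-C^{lc})$ at the pair that minimizes (3). For $V=\mathcal H$ and for the symmetric lists, $|W_j^c|\le2v$. For a well-conditioned dictionary,

$$W^c=p^{-1}\sum_b\langle e^b,C^{kc}-C^{lc}\rangle e^b,$$

so again $|W_j^c|\lesssim v$.

### Appendix A.2. The Upper Bound

For a centered list $e$, let $S_e$ be the matrix with zero diagonal and entries $p^{-1/2}\sum_je_j(X_{ij},X_{i'j})$.

**Lemma A1.** *If $|e_j|\lesssim1$, then, given the labels, $\|S_e-\mathbb ES_e\|_{\rm op}\lesssim\sqrt n$ with probability at least $1-2e^{-n}$.*

**Proof.** Fix unit vectors $\xi,\xi'$ and put

$$H_j=\sum_{i\ne i'}\xi_i\xi'_{i'}e_j(X_{ij},X_{i'j}).$$

Given the effects, split $H_j$ into its mean, its linear part and its degenerate part. Since $e_j$ is centered, the mean is $\lesssim n\delta^2\le1$. The linear part is a sum of independent centered terms bounded by a multiple of $(|\xi_i|+|\xi_i'|)\sqrt n\,\delta$, so its $L^q$ norm is $\lesssim\sqrt q$. For the degenerate part, treat $i<i'$ and $i>i'$ separately and apply (A1) twice. Its $L^q$ norm is $\lesssim q$.

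Thus the $H_j$ are independent and uniformly subexponential. Since $p\ge n$, Bernstein's inequality and a union bound over two $\frac14$-nets of size $9^n$ finish the proof. □

Call an event *likely* if it fails with probability at most $\exp(-n^{\alpha'})$ for a fixed $\alpha'>0$. All exponents in (3) are $\lesssim npv^2\le n^{o(1)}$. We may therefore assume polynomially many likely events at negligible cost. In particular, assume that the cluster proportions are within $n^{-1/4}$ of $\pi$, and condition on the labels.

*The centers.* Off the diagonal,

$$T^b(i',i'')=S_{e^b}(i',i'')+\lambda^b_{i'}+\beta^b_{i''}+\text{noise}.$$

The row and column terms are normalized sums of $p$ independent bounded centered variables. The noise is Gaussian of size $O(\varepsilon)$.

Fix $i$. Let $P$ be the projection that subtracts averages in Step 1 of the algorithm, and put

$$\mu_k=\big(p^{-1/2}\langle e^b,C^{kz_{i''}}\rangle\big)_{b,\ i''\ne i},\qquad \zeta_k=P(\mu_k+\beta).$$

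Because $\sum_c\pi_cC^{kc}=0$, the projection has a negligible effect on differences. Hence

$$|\zeta_k-\zeta_l|^2=(8+o(1))J_{\mathcal D}(k,l). \tag{A7}$$

The projection also removes the row terms. So the matrix with rows $R_{i'}-\zeta_{z_{i'}}$, $i'\ne i$, consists of three parts: the matrices of Lemma A1, Gaussian noise, and a correction for the zero diagonal. It is likely that each has operator norm $\lesssim\sqrt n$.

The matrix with rows $\zeta_{z_{i'}}$ has rank at most $K$. The rank-$K$ approximation in Step 2 therefore lies within squared Frobenius distance $O(n)$ of it. Choosing in each cluster the row nearest to $\zeta_k$ gives $k$-means cost $O(n)$, so the optimal cost is $O(n)$.

Each cluster has size of order $n$, so each $\zeta_k$ is within $O(1)$ of a chosen center $\hat\zeta_k$. By (A7) and $J_{\mathcal D}\to\infty$, this correspondence is a bijection. The provisional partition then has $O(n/J_{\mathcal D})=o(n)$ errors. Hence Step 3 uses the same naming for all $i$.

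*The left-out row.* Let $z_i=k$. Condition on the effects, on $X_{-i}$, and on the noise not involving $i$. This fixes the centers. Write

$$\Sigma_i=\big(S_{e^b}(i,i'')\big)_{b,\ i''\ne i},\qquad\text{so that}\qquad R_i=P(\Sigma_i+\beta+\text{noise}).$$

Two further events, both determined by the conditioning, are likely.

First, each entry of the conditional mean of $\Sigma_i$ is a sum over $j$ of independent terms of size $O(\delta/\sqrt p)$. Its expectation is the corresponding entry of $\mu_k$. By Hoeffding's inequality it deviates by more than $n^{-1/2}$ with probability at most $2\exp(-c/(n\delta^2))$. So the conditional mean is within $O(1)$ of $\mu_k$.

Second, the conditional covariance of $\Sigma_i$ is at most $(1+\delta)\Gamma$, where

$$\Gamma_{(b,i'),(b',i'')}=\frac1p\sum_j\int e_j^b(x,X_{i'j})\,e_j^{b'}(x,X_{i''j})\,d\nu_j(x).$$

The entries with $i'=i''$ are within $n^{-1/4}$ of $\mathbf 1\{b=b'\}$, by Hoeffding's inequality and the orthogonality of the basis. The entries with $i'\ne i''$ come from bounded centered kernels and have expectations $O(v)$. By Lemma A1 they form a matrix of norm $\lesssim\varrho+nv$. Thus $\|\Gamma\|_{\rm op}\le1+o(1)$.

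Suppose that $R_i$ is at least as close to $\hat\zeta_l$ as to $\hat\zeta_k$. Let $\xi$ be the unit vector along $\hat\zeta_l-\hat\zeta_k$. By (A7), the conditionally centered part of $\langle\Sigma_i+\text{noise},P\xi\rangle$ is then at least

$$t=(1-o(1))\sqrt{2J_{\mathcal D}(k,l)}.$$

This variable is a sum of $p$ independent terms of size $O(\varrho)$ and total variance at most $1+o(1)$, plus a Gaussian term of variance $O(\varepsilon^2)$. Since $t\varrho\to0$, Bernstein's inequality bounds the probability by $\exp\{-(1-o(1))t^2/2\}$. Summing over $l$ and averaging over $i$ completes the proof of (i).

### Appendix A.3. The Number of Dissimilarities

Put $r=K-1$. Choose functions $\phi_1,\dots,\phi_r$ on the clusters that are centered and orthonormal under $\pi$. Write

$$g_{jk}=\sum_a\phi_a(k)g_j^a,\qquad G_j^{ab}=\mathbb E\,g_j^a\otimes g_j^b.$$

Then

$$J_V(k,l)=\frac n8\sum_b\Big\|\sum_a\big(\phi_a(k)-\phi_a(l)\big)\Pi_VG^{ab}\Big\|^2, \tag{A8}$$

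$$\sum_{k,l}\pi_k\pi_lJ_V(k,l)=\frac n4\sum_{a,b}\|\Pi_VG^{ab}\|^2. \tag{A9}$$

The $G^{ab}$ have the same span as the $C^{kl}$. This span is the orthogonal sum of a symmetric part of dimension at most $r(r+1)/2$ and a skew part of dimension at most $r(r-1)/2$. Choose orthogonal bases of both parts with squared norms $p$. They are bounded, by regularity.

The symmetric basis is a dictionary with exponent $J_{\rm sym}$. Adding each skew basis element to a different symmetric one, or to zero if none is left, gives at most $r(r+1)/2=K(K-1)/2$ lists. Together with their transposes, they span both parts. This proves (iii).

For (iv), take equally likely clusters and uniform $K$-level variables. Let $h_1,\dots,h_r$ be centered orthonormal functions. Set $g_j^a=\sigma_j\kappa h_a$, with independent random signs $\sigma_j$ and $np\kappa^4=\log n$. Assumption 1 holds after decreasing $\alpha$.

The $r^2$ lists $G^{ab}$ are orthogonal and have equal norms. By (A8), $J_{\rm raw}(k,l)$ is the same for all pairs. With fewer than $r(r+1)/2$ lists, the symmetric part of $V(\mathcal D)$ has dimension below $r(r+1)/2$. So some symmetric unit vector $e$ in the span of the $G^{ab}$ is orthogonal to $V(\mathcal D)$.

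Let $V=e^\perp$. By (A9), $J_V\le(1-r^{-2})J_{\rm raw}$. Apply Proposition A1 with $W^c=\Pi_V(C^{kc}-C^{lc})$. □

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A.3. Identity (A8) holds for every orthonormal choice of the $\phi_a$.

*Part (i).* Symmetric and skew lists are orthogonal complements, which gives the decomposition. In each of the three listed cases, all $C^{kl}$ are symmetric:

- for $K=2$, they are multiples of $G^{11}$;
- for $L=2$, every centered kernel is symmetric;
- under permutation invariance, $C^{kl}=C^{lk}$.

Since $V(\mathcal D)$ is closed under transposition, only its symmetric part then contributes to (3).

*Part (ii).* Let $\tilde g$ be an independent copy of the effects. By Cauchy–Schwarz,

$$\|G^{ab}\|^2=\sum_j\mathbb E\langle g_j^a,\tilde g_j^a\rangle\langle g_j^b,\tilde g_j^b\rangle\le\|G^{aa}\|\,\|G^{bb}\|. \tag{B1}$$

Each $G^{aa}$ is symmetric. Therefore

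$$\sum_{a,b}\|G^{ab}\|^2\le\Big(\sum_a\|G^{aa}\|\Big)^2\le r\sum_a\|G^{aa}\|^2\le r\sum_{a,b}\|G^{ab}_{\rm sym}\|^2. \tag{B2}$$

This chain also holds for each variable separately. With (A9), it gives the factor $K-1$.

For a variable with at most $L$ levels, expand the effects in an orthonormal basis of centered functions. Then $G^{ab}_{st}=\mathbb E\xi_{as}\xi_{bt}$ for random coefficients $\xi_{as}$ with $s\le L-1$. Since $G^{ab}_{ts}=G^{ba}_{st}$, symmetrizing in $(s,t)$ is the same as symmetrizing in $(a,b)$. Exchanging the roles of the two kinds of index in (B2) gives the factor $L-1$.

For equally likely clusters, $\sum_a(\phi_a(k)-\phi_a(l))^2=2K$. Rotate the basis so that only $\phi_1$ distinguishes $k$ from $l$. Then (A8) and (B1) give

$$J_{\rm raw}(k,l)\le\frac{nK}4\|G^{11}\|\Big(r\sum_b\|G^{bb}\|^2\Big)^{1/2}.$$

By (A8) and (A9),

$$\frac{nK}4\|G^{11}\|^2\le J_{\rm sym}(k,l),\qquad \frac{nK}4\sum_b\|G^{bb}\|^2\le r\bar J_{\rm sym}.$$

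Together these prove (5).

*Part (iii), necessity.* Equality overall forces equality throughout (B2) for some variable with $G\ne0$, in every basis $(\phi_a)$. Fix that variable. The last equality makes $G^{ab}$ skew for $a\ne b$. Applying this to the pair $(\phi_a\pm\phi_b)/\sqrt2$ shows that all $G^{aa}$ equal one matrix $G_0$.

Factor $G^{ab}=A_aA_b^\top$, where each $A_a$ has at most $L-1$ rows and the number $N$ of columns is minimal. Minimality makes $\sum_aA_a^\top A_a$ invertible. We have

$$\|G^{ab}\|^2=\langle A_a^\top A_a,\,A_b^\top A_b\rangle.$$

So equality in (B1), together with the equal norms of the $G^{aa}$, makes all $A_a^\top A_a$ equal. Each $A_a$ is therefore injective, and its range is the range of $G_0$. That range has dimension $N\le L-1$. On it, the matrices $U_a=G_0^{-1/2}A_a$ are orthogonal and satisfy (4). Hence $N(r)\le L-1$.

*Part (iii), sufficiency.* Let $N=N(r)\le L-1$, and take matrices $U_a$ satisfying (4). Take centered orthonormal functions $h_1,\dots,h_N$ on $L$ equally likely levels. For each variable, draw $\xi$ uniformly from the $2N$ signed coordinate vectors, and set

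$$g^a=\kappa\sum_s(U_a\xi)_sh_s.$$

For small $\kappa$ this defines a regular model with $G^{ab}=\kappa^2U_aU_b^\top/N$. All these matrices have the same norm, and those with $a\ne b$ are skew. Both properties survive a rotation of the basis $(\phi_a)$, because (4) does. With equally likely clusters, (A8) shows that $J_{\rm sym}(k,l)$ is the same for all pairs and that $J_{\rm raw}(k,l)=rJ_{\rm sym}(k,l)$.

*Part (iv) and Table 1.* In model (6), take $\phi_1=\sqrt{3/2}\,(1,-1,0)$ and $\phi_2=(-1,-1,2)/\sqrt2$. Then $g^1=\kappa\theta f'$ and $g^2=\kappa f$. For each variable,

$$G^{22}=\tfrac{\kappa^2}2(h_1\otimes h_1+h_2\otimes h_2),\qquad G^{11}=\theta^2G^{22},\qquad G^{12}=\tfrac{\kappa^2\theta}2(h_2\otimes h_1-h_1\otimes h_2).$$

Suppose that $V$ is closed under transposition, and that $\Pi_V$ retains a fraction $s_+$ of $\|G^{22}\|^2$ and a fraction $s_-$ of $\|G^{12}\|^2$. By (A8),

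$$J_V(1,2)=\Omega(s_+\theta^4+s_-\theta^2),\qquad J_V(1,3)=J_V(2,3)=\Omega\Big(s_+\frac{3+\theta^4}4+s_-\theta^2\Big).$$

Since $\theta\le1$, the first value is the minimum. The raw data have $(s_+,s_-)=(1,1)$, and the symmetric lists have $(1,0)$.

The centered version of $(x-y)^2$ is proportional to $h_1\otimes h_1$, which gives $s_+=\frac12$. The skew kernel $(x-y)|x-y|$ sums to $1+1-4=-2$ over the cycle $(2,1),(3,2),(1,3)$. Centering does not change this sum, so the centered version is nonzero. Centered skew kernels on three levels form a one-dimensional space. Hence (1) is well conditioned and has $s_-=1$ for every fixed $\tau\ne\frac12$.

This gives Table 1. In particular, $J_{\rm raw}/J_{\rm sym}=1+\theta^{-2}$, which is unbounded. □

## References

1. Gower, J.C. A general coefficient of similarity and some of its properties. *Biometrics* **1971**, *27*, 857–871.
2. Huang, Z. Clustering large data sets with mixed numeric and categorical values. In *Proceedings of PAKDD*, 1997; pp. 21–34.
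3. Hennig, C.; Liao, T.F. How to find an appropriate clustering for mixed-type variables with application to socio-economic stratification. *J. R. Stat. Soc. Ser. C* **2013**, *62*, 309–369.
4. Arjdal, I.; Alahiane, M.; Elharfaoui, E.; Rachdi, M. Expectile sparse clustering for mixed-type data with data-driven ordinal scoring. *Mathematics* **2026**.
5. Ndaoud, M. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Stat.* **2022**, *50*, 2096–2126.
6. Chen, X.; Yang, Y. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory* **2021**, *67*, 4223–4238.
7. Lyu, Z.; Gu, Y. Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.
8. Dreveton, M.; Gözeten, A.; Grossglauser, M.; Thiran, P. Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. In *Proceedings of COLT*, 2024.
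9. Vankadara, L.C.; Ghoshdastidar, D. On the optimality of kernels for high-dimensional clustering. In *Proceedings of AISTATS*, 2020.
10. Constantine, A.G.; Gower, J.C. Graphical representation of asymmetric matrices. *J. R. Stat. Soc. Ser. C* **1978**, *27*, 297–304.
11. Cucuringu, M.; Li, H.; Sun, H.; Zanetti, L. Hermitian matrices for clustering directed graphs: Insights and applications. In *Proceedings of AISTATS*, 2020.
12. Dagès, T.; Weber, S.; Cremers, D.; Kimmel, R. Harnessing data asymmetry in manifold learning. arXiv:2603.11396.
13. Gao, C.; Ma, Z.; Zhang, A.Y.; Zhou, H.H. Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* **2017**, *18*, 1–45.
14. Yun, S.-Y.; Proutière, A. Optimal cluster recovery in the labeled stochastic block model. In *Advances in Neural Information Processing Systems*, 2016.
15. Barbour, A.D. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields* **1986**, *72*, 289–303.
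16. Bubeck, S.; Ding, J.; Eldan, R.; Rácz, M.Z. Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms* **2016**, *49*, 503–532.
17. Shapiro, D.B. *Compositions of Quadratic Forms*; de Gruyter: Berlin, Germany, 2000.
18. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
19. Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theor. Probab.* **2009**, *22*, 146–163.
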